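# What Price-Time Priority Buys: Surplus and Volume in Continuous Double Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Sarswat specify continuous double auctions by three properties: conservation, positive bid-ask spread, and price-time priority. We ask what the third property achieves, by comparing the auction with all other executions of the same fixed order book that keep the first two. If the book has no deletions, price priority gives the largest possible cumulative surplus and the smallest possible cumulative volume at every step. With deletions, time priority can miss half of the volume obtainable by breaking price ties differently. We show that one random ticket per order secures, in expectation, a $1-1/e$ fraction of the volume of the best tie-breaking in hindsight, and that no online rule guarantees more. The proof reduces the two-sided market to one-sided online matching. The reduction also shows that the best tie-breaking in hindsight is earliest deletion first. With deletions and without price priority, maximizing volume in hindsight is NP-hard, even for unit orders.

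## 1 Introduction

An exchange that matches orders continuously needs a rule for choosing among waiting orders. The usual rule prefers the best price and then the earliest arrival. Garg and Sarswat [6] proved that this rule, `price-time priority`, determines the output of the exchange when it is combined with `conservation` (honest bookkeeping) and `positive bid-ask spread` (no tradable pair is left waiting).

They also proved a maximum matching lemma: from a given state, every process with the latter two properties trades the largest possible volume in the next step. Priority thus has no effect on the volume of one step. It does, however, decide which orders are left for later steps. This leads to our question.

> Over a whole order book, how does price-time priority compare with the other executions that satisfy conservation and positive bid-ask spread?

We measure *volume*, the number of units traded, and *surplus*, the sum over traded units of the bid's limit price minus the ask's limit price. The competing executions may know the future. The order book is fixed throughout, so we do not model how traders would respond to a change of rules.

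### 1.1 Overview of the two priorities

We call an execution a *run* if it satisfies conservation, and an *eager run* if it also keeps the spread positive. A *price-priority run* is an eager run that serves better prices first and breaks ties in any way.

Suppose unit bids at prices 1 and 3 are followed by unit asks at prices 1 and 3. Price priority matches the first ask with the bid at 3, and ends with volume 1 and surplus 2. Another eager run matches equal prices, and ends with volume 2 and surplus 0. We will see that, without deletions, neither comparison can ever be reversed.

Time priority affects volume only when orders are deleted. Suppose two unit bids and a unit ask arrive at one price, the later bid is deleted, and a second ask arrives. Time priority trades one unit, whereas serving the later bid first trades two.

### 1.2 Results

- **Price priority is extremal.** On a book without deletions, price priority maximizes surplus and minimizes volume among eager runs, at all times simultaneously. Serving the least competitive tradable order attains the opposite extremes (Theorem 1).

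- **Reduction to one side.** For any book and any eager run, we construct a one-sided matching instance whose optimum is the volume of that run. Every fixed ranking of the orders does at least as well in the market as in this instance (Theorem 2).

- **Best and worst tie-breaking.** Among the price-priority runs of any book, earliest deletion first maximizes volume and latest deletion first minimizes it (Theorem 3).

- **Lottery priority.** Breaking price ties by random tickets obtains, in expectation, at least $1-1/e$ of the volume of every price-priority run. Ranking by tickets alone does the same against every eager run. Both bounds allow arbitrary quantities and deletions, and both are optimal. The optimal deterministic ratio is $1/2$ (Theorem 4).

- **Hardness.** With deletions, finding an eager run of maximum volume is NP-hard, even for unit orders (Theorem 5).

### 1.3 Related work

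Our model is that of [6], for which an efficient verified implementation appears in [7]. Niu and Parsons [12] study volume and surplus in a single call auction. Mavroudis and Melton [11] use randomness in an exchange for the purpose of fairness.

The closest work to Theorem 1 is by Kelly and Yudovina [10]. Their Lemma 3.2 compares two price-priority markets with unit orders and no deletions, started from different states. They use it to analyze a stochastic model. Together with a hybrid argument, it would also give the bounds involving price priority in Theorem 1(a). Our Lemma 1 uses the same cumulative quantities, but lets one run postpone trades and the other ignore priority. Our Lemma 2 is related to their Lemma 3.1 and to the vertex-removal argument of Karp, Vazirani and Vazirani [9].

**Comparison with online matching.** When only one side of a bipartite graph arrives online, random ranking has the optimal ratio $1-1/e$ [9], also with capacities [1]. For a single queue with known deadlines, serving the earliest deadline is optimal [8]. Our contribution is the reduction that carries these facts over to a market in which both sides arrive, wait and leave.

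Earlier two-sided results compare with an unrestricted offline matching. Blum, Sandholm and Zinkevich [3] obtain the ratio $1/2$ for greedy market clearing. For general bipartite graphs with two-sided arrivals, the optimal fractional ratio is about $0.526$ [13, 14].

That benchmark cannot distinguish priority rules. On the unit orders bid 3, ask 1, bid 1, ask 3, every eager run trades once, although two trades are possible offline. By Proposition 1 below, all eager rules therefore have ratio exactly $1/2$ against it. We require the benchmark to keep the spread positive too, which isolates the effect of priority.

### 1.4 Organization of the rest of the paper

Section 2 fixes the definitions, and Sections 3–7 prove Theorems 1–5. Section 8 applies the results to batch auctions and audits. Unlike those of [6], our proofs have not been machine-checked.

## 2 Preliminaries

### 2.1 Orders and runs

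An **order book** is a list of $n$ instructions, one per step. A Buy or Sell instruction introduces a new bid or ask, with a nonnegative integer price and a positive integer quantity. A Del instruction removes whatever remains of a named order. The **deadline** of an order is the first step after its arrival at which a Del names it, or $n+1$ if there is none.

We view an order of quantity $q$ as $q$ labelled **units**, which inherit its side, price and deadline. A bid unit of price $b$ and an ask unit of price $a$ are **tradable** if $a\le b$.

A **run** maintains a set of **resident** units, initially empty. At step $t$ it adds the units of the new order, or removes the resident units with deadline $t$. It then makes zero or more **trades**, each of which removes a tradable pair of resident units. This is the conservation property of [6], written unit by unit. We identify runs that differ only in the order of trades within a step.

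We write $\mathsf{Vol}_t(R)$ for the number of trades of a run $R$ in the first $t$ steps, and $\mathsf{Sur}_t(R)$ for the sum of $b-a$ over these trades. We omit the subscript when $t=n$.

A run is **cleared** at a given moment if no two resident units are tradable. It is **eager** if it is cleared after every step. It is **best-first** if the trades within each step can be ordered so that each joins a highest resident bid to a lowest resident ask. A **price-priority run** is one that is both eager and best-first.

In an eager run every trade involves the incoming order. We may therefore feed in its units one at a time, with those that trade labelled first. Each unit trades with a tradable resident unit if one exists, and otherwise **rests**, that is, becomes resident. In a price-priority run, each partner has the best price on its side. We always view eager runs in this way.

**Proposition 1.** *If $R$ is an eager run and $R'$ is any run of the same book, then $\mathsf{Vol}(R')\le 2\,\mathsf{Vol}(R)$.*

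*Proof.* Two units that trade at step $t$ of $R'$ cannot both be resident in $R$ after step $t$. Neither has been deleted, so $R$ has traded at least one of them. In total, $R$ trades $2\,\mathsf{Vol}(R)$ units. ∎

### 2.2 Rankings and online rules

A **ranking** $\sigma$ is a total order on the units. It defines an eager run $P_\sigma$, in which each incoming unit takes the first tradable resident unit under $\sigma$. A ranking **respects price** if higher bids precede lower bids and lower asks precede higher asks.

We use the following rankings. Remaining ties are broken by arrival step and then by label. A *ticket* is a uniform random number in $[0,1]$, drawn independently for each order and shared by its units.

| Run | First criterion | Second criterion |
|---|---|---|
| $\mathsf{CDA}$ | best price | earliest arrival |
| $\mathsf{Near}$ | worst price | earliest arrival |
| $\mathsf{Early}$ | best price | earliest deadline |
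| $\mathsf{Late}$ | best price | latest deadline |
| $\mathsf{PriceLottery}$ | best price | smallest ticket |
| $\mathsf{Lottery}$ | smallest ticket | none |

The run $\mathsf{CDA}$ is the continuous double auction of [6].

An **online rule** produces an eager run, possibly using randomness, without seeing future instructions. All the rules in the table except $\mathsf{Early}$ and $\mathsf{Late}$ are online. A rule has **ratio $c$ against** a class of runs if, on every fixed book, its expected volume is at least $c\,\mathsf{Vol}(R)$ for every run $R$ in the class.

## 3 Price priority is extremal

This section treats books without deletions.

**Theorem 1.** *For an order book without deletions, the following hold.*

*(a) For every eager run $R$ and every $t$,*
$$\mathsf{Vol}_t(\mathsf{CDA})\le \mathsf{Vol}_t(R)\le \mathsf{Vol}_t(\mathsf{Near}),$$
$$\mathsf{Sur}_t(\mathsf{CDA})\ge \mathsf{Sur}_t(R)\ge \mathsf{Sur}_t(\mathsf{Near}).$$

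*(b) For every best-first run $S$ and every $t$, $\mathsf{Vol}_t(S)\le\mathsf{Vol}_t(\mathsf{CDA})$.*

*(c) An eager run $R$ is a price-priority run if and only if $\mathsf{Sur}_t(R)=\mathsf{Sur}_t(\mathsf{CDA})$ for all $t$.*

Parts (a) and (b) give a min-max identity. The largest volume of a best-first run equals the smallest volume of an eager run, and the continuous double auction attains both.

At any moment of a run, let $V$ be the number of trades so far. For an integer $p$, define
$$L(p)=V+\#\{\text{resident bid units of price}>p\},$$
$$U(p)=V+\#\{\text{resident ask units of price}\le p\},$$
$$\Psi(p)=L(p)+U(p)-V.$$
Superscripts will indicate the run. We need three observations.

1. An arrival changes $L$, $U$ and $\Psi$ by amounts that do not depend on the run.

2. A trade with ask price $a$ and bid price $b$ raises $L(p)$ by one for $p\ge b$, and raises $U(p)$ by one for $p<a$. Their other values are unchanged. Thus it lowers $\Psi(p)$ by one for $a\le p<b$ and leaves $\Psi$ unchanged elsewhere. For any two runs, after step $t$,
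$$\mathsf{Sur}_t(S)-\mathsf{Sur}_t(R)=\sum_p\bigl(\Psi^R(p)-\Psi^S(p)\bigr).\tag{1}$$

3. We always have $\Psi\ge\max(L,U)$. If the run is cleared, let $p^*$ be its highest resident bid price, or $-1$ if it has no resident bid. Then $U(p)=V$ for $p\le p^*$ and $L(p)=V$ for $p\ge p^*$. Hence $\Psi=\max(L,U)$. Moreover, $\Psi$ is nonincreasing up to $p^*$ and nondecreasing afterwards, with minimum $V$.

**Lemma 1 (Comparison).** *Let $S$ be a best-first run and $R$ any run of a book without deletions. Suppose $R$ is cleared after every step in which $S$ trades. Then $\mathsf{Vol}_t(S)\le \mathsf{Vol}_t(R)$ for all $t$. If $S$ is cleared after step $t$, then also $\mathsf{Sur}_t(S)\ge\mathsf{Sur}_t(R)$.*

*Proof.* We maintain the pointwise inequalities
$$L^S\le L^R,\qquad U^S\le U^R.\tag{2}$$
They hold initially. In each step we perform the arrival, then all trades of $R$, and then the trades of $S$ one by one. The first two stages preserve (2) by observations 1 and 2.

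Consider a trade of $S$, with prices $a\le b$. The run $R$ is now cleared, so $L^R(p^*)=U^R(p^*)=V^R$ for some $p^*$. Just before the trade, $L^S(p^*)\ge V^S+1$ if $p^*<b$. Otherwise $p^*\ge a$, and $U^S(p^*)\ge V^S+1$. In either case (2) gives
$$V^S+1\le V^R.$$

The trade changes $L^S(p)$ only for $p\ge b$. Since $b$ is the highest bid price, the new value there is $V^S+1\le V^R\le L^R(p)$. Likewise, since $a$ is the lowest ask price, each changed value of $U^S(p)$ becomes $V^S+1\le U^R(p)$. So (2) is preserved.

Taking $p$ large in (2) gives the volume inequality. If $S$ is cleared, then
$$\Psi^S=\max(L^S,U^S)\le\max(L^R,U^R)\le\Psi^R,$$
and (1) gives the surplus inequality. ∎

*Proof of Theorem 1.* Lemma 1 with $S=\mathsf{CDA}$ gives the two inequalities involving $\mathsf{CDA}$ in (a). With $R=\mathsf{CDA}$ it gives (b).

For the rest of (a), write $N=\mathsf{Near}$. We show that $\Psi^R\le\Psi^N$ after each unit has been processed. Taking minima then compares the volumes, and (1) compares the surpluses.

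Add the incoming unit to both runs, and let $R$ make its trade, if any. The inequality is preserved, and $R$ is now cleared. Suppose $N$ trades, with prices $a\le b$. If $a=b$, then $\Psi^N$ does not change, so assume $a<b$.

**Case: the incoming unit is the ask.** Before the arrival, $N$ had a bid at $b$, no bid in $[a,b-1]$, and no ask of price at most $b$. So $\Psi^N$ had a constant value $v$ on $[a-1,b-1]$ and was at most $v-1$ at $b$. The arrival added one for $p\ge a$.

**Case: the incoming unit is the bid.** Before the arrival, $N$ had an ask at $a$, no ask in $[a+1,b]$, and no bid of price at least $a$. So $\Psi^N$ had a constant value $v$ on $[a,b]$ and was at most $v-1$ at $a-1$. The arrival added one for $p<b$.

In both cases $\Psi^N$ is now $v+1$ on $[a,b-1]$, and at most $v$ at $a-1$ and at $b$. Hence $\Psi^R$ is at most $v$ at these two points. By observation 3, it is at most $v$ between them. The trade of $N$ only lowers $\Psi^N$ to $v$ on $[a,b-1]$, so the inequality is preserved.

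For (c), if $R$ is a price-priority run, apply Lemma 1 to $R$ and $\mathsf{CDA}$ in both directions. Otherwise, let $t$ be the first step at which $R$ is not best-first. Before step $t$, the two runs have equal surplus and equal resident quantities at every side and price. At step $t$ they trade the same number of units, namely the smaller of the incoming quantity and the tradable resident quantity. The run $\mathsf{CDA}$ takes a best-priced set of partners and $R$ does not. Thus $\mathsf{Sur}_t(R)<\mathsf{Sur}_t(\mathsf{CDA})$. ∎

The absence of deletions is needed in (a). Start with unit bids at 1 and 3 and a unit ask at 1. If the bid at 3 is deleted and a unit ask at 1 follows, $\mathsf{CDA}$ has more volume than $\mathsf{Near}$. If instead the bid at 1 is deleted and a unit ask at 0 follows, $\mathsf{CDA}$ has less surplus.

## 4 Reduction to one side

From here on, deletions are allowed. Two runs are hard to compare because a unit may rest in one and trade on arrival in the other. We remove this difficulty by discarding units.

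A **pruned $\sigma$-run** follows the rule of $P_\sigma$, except that it may discard resident units at any time and may discard an incoming unit without processing it.

**Lemma 2 (Pruning).** *No pruned $\sigma$-run has more volume than $P_\sigma$.*

*Proof.* Let $X$ and $Y$ be the resident sets of $P_\sigma$ and the pruned run, and let $V^X$ and $V^Y$ be their volumes so far. We maintain
$$V^X-V^Y\ge|Y\setminus X|.$$
Deleting an order or discarding a resident unit cannot increase the right side. Now consider an incoming unit $u$. If neither run trades, both sides are unchanged.

**Case: only $P_\sigma$ trades, with $x$.** The left side grows by one. If the pruned run discards $u$, only $x$ can enter $Y\setminus X$. If $u$ rests there, then $x\notin Y$, and only $u$ enters.

**Case: only the pruned run trades, with $y$.** Since $u$ rests in $P_\sigma$, we have $y\notin X$. Both sides fall by one.

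**Case: both trade, with $x$ and $y$ respectively.** The left side is unchanged. If $x=y$, so is the right side. If $x$ precedes $y$ in $\sigma$, then $x\notin Y$, so nothing enters $Y\setminus X$. If $y$ precedes $x$, then $y\notin X$, so $y$ leaves $Y\setminus X$ and at most $x$ enters. ∎

Fix an eager run $R$, and let $m=\mathsf{Vol}(R)$. Let its $j$th trade join the incoming unit $u_j$ to the resident unit $z_j$.

A unit becomes **live** when it rests in $R$. It stops being live, permanently, when its deadline is reached or when $R$ has no resident unit with the same side and price. Every resident unit of $R$ is live. A unit may also remain live after $R$ has traded it.

Just before the $j$th trade, we define a set $E_j$ in one of two ways.

- The **wide** set consists of the live units tradable with $u_j$.
- The **narrow** set consists of the live units with the same side and price as $z_j$.

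These sets form a one-sided matching instance, in which *request* $j$ may be assigned any unit of $E_j$. All $m$ requests can be served, by assigning $z_j$ to $j$.

The **greedy assignment** for $\sigma$ considers $j=1,\dots,m$ in turn. It gives $j$ the first unassigned unit of $E_j$ under $\sigma$, if there is one. Let $g_\sigma$ be the number of requests it serves.

**Theorem 2.** *For every eager run $R$ and every ranking $\sigma$, the wide sets satisfy $\mathsf{Vol}(P_\sigma)\ge g_\sigma$. The same holds for the narrow sets if $R$ is a price-priority run and $\sigma$ respects price.*

*Proof.* Alongside $R$, we construct a pruned $\sigma$-run whose resident units are exactly the live units not yet assigned.

Suppose the incoming unit rests in $R$. Every live unit shares its side and price with a resident unit of $R$, so no live unit is tradable with the incoming one. It therefore rests in the pruned run too, and it becomes live.

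Suppose the incoming unit is $u_j$. If $E_j$ has no unassigned unit, discard $u_j$. Otherwise process it. With wide sets, its partner is by definition the unit chosen by the greedy assignment. With narrow sets, $z_j$ has the best price on its side among the residents of $R$, and hence among the live units. Since $\sigma$ respects price, the partner is again the unit chosen by the greedy assignment.

Finally, a Del instruction removes exactly the resident units whose deadline is reached, and we discard any other resident unit that stops being live. This maintains the invariant. The pruned run has volume $g_\sigma$, so Lemma 2 completes the proof. ∎

## 5 Best and worst tie-breaking

Our first use of the reduction identifies the extreme price-priority runs.

**Theorem 3.** *For every order book and every price-priority run $Q$,*
$$\mathsf{Vol}(\mathsf{Late})\le\mathsf{Vol}(Q)\le\mathsf{Vol}(\mathsf{Early}).$$

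*Proof.* We apply Theorem 2 with narrow sets in two settings.

(i) For the upper bound, let $R=Q$ and let $\sigma$ be the ranking of $\mathsf{Early}$.

(ii) For the lower bound, let $R=\mathsf{Late}$. Let $\sigma$ rank units by best price, and then by the moment at which $Q$ trades them as residents. Units never traded in this way come last within their price. Each partner chosen by $Q$ is then the first tradable resident under $\sigma$, so $P_\sigma=Q$.

In both settings it suffices to show that the greedy assignment serves every request.

Fix a side and a price. Among units with this side and price and with deadline at least $d$, let $X(d)$ count those resident in $R$. Let $Y(d)$ count those that are live and unassigned. We maintain $X(d)\le Y(d)$ for $0\le d\le n+1$.

A resting unit adds equally to both functions. A Del at step $t$ leaves the values for $d>t$ unchanged. In both functions, it replaces the values for $d\le t$ by the value at $t+1$. If $R$ has no resident left at this side and price, both functions become zero.

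At a request for this side and price, $Y(0)\ge X(0)\ge1$, so the request is served. Denote the new values by primes. In setting (i), the greedy assignment takes an earliest deadline, so
$$X'(d)\le\min\{X(d),X(0)-1\}\le\min\{Y(d),Y(0)-1\}=Y'(d).$$
In setting (ii), $R$ takes a latest deadline, so
$$X'(d)=\max\{X(d)-1,0\}\le\max\{Y(d)-1,0\}\le Y'(d).$$
The invariant holds in both settings. ∎

**Corollary 1.** *Consider all pairs of orders with the same side and price in which the later order arrives before the deadline of the earlier one. If the earlier order's deadline is always at most that of the later one, $\mathsf{CDA}$ maximizes volume among price-priority runs. If it is always at least that of the later one, $\mathsf{CDA}$ minimizes volume among them.*

*Proof.* In these two cases $\mathsf{CDA}$ coincides with $\mathsf{Early}$ and with $\mathsf{Late}$, respectively. ∎

## 6 Lottery priority

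An exchange does not know the deadlines in advance. The next theorem determines how much volume this can cost.

**Theorem 4.** *For order books with arbitrary quantities and deletions:*

*(a) $\mathsf{PriceLottery}$ has ratio $1-1/e$ against price-priority runs, and $\mathsf{Lottery}$ has ratio $1-1/e$ against eager runs.*

*(b) No online rule has a larger ratio against either class.*

*(c) Against either class, the best ratio of a deterministic online rule is $1/2$, and $\mathsf{CDA}$ attains it.*

*Proof.* **Part (a).** Fix a run $R$ of the relevant class, with volume $m$. Use narrow sets for $\mathsf{PriceLottery}$ and wide sets for $\mathsf{Lottery}$. These sets do not depend on the tickets. By Theorem 2, it suffices to prove $\mathbb E[g_\sigma]\ge(1-1/e)m$. This is the one-sided bound of [1, 9]. We include a proof by the method of Devanur, Jain and Kleinberg [5].

Let $K(\omega)$ be the set of units of order $\omega$ that rest in $R$. They become live with no request in between, and they stop being live together. Each $E_j$ therefore contains all or none of $K(\omega)$.

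Call $\omega$ *eligible* for $j$ if $K(\omega)$ meets $E_j$, and call the number of unassigned units of $K(\omega)$ its *stock*. For both rules, the greedy assignment serves $j$ from the eligible order with positive stock and smallest ticket.

When request $j$ is served from an order with ticket $y$, credit $e^{y-1}$ to the order and $1-e^{y-1}$ to the request. The total credit is $g_\sigma$.

Fix an order $\omega$ and all other tickets. Let $J=\{j:z_j\in K(\omega)\}$, so that $|J|\le|K(\omega)|$. Perform the greedy assignment with $\omega$ absent. Let $\theta_j$ be the ticket of the order that serves $j$, or $1$ if $j$ is not served.

Now restore $\omega$ with ticket $y$, ignoring ties, which have probability zero. Two facts hold at all times.

- Every other order has at least as much stock as it has without $\omega$. This could first fail only when a request is served from some $\omega'\ne\omega$ whose two stocks are equal. But then no eligible order with a smaller ticket is available in either assignment, so both use $\omega'$.
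- Orders with tickets below $y$ have the same stock in both assignments, since their use never depends on orders with larger tickets.

By the first fact, each request $j$ receives credit at least $1-e^{\theta_j-1}$. By the second, each $j\in J$ with $\theta_j>y$ is served from $\omega$ unless $\omega$ is out of stock. Since $|J|\le|K(\omega)|$, the order $\omega$ serves at least $\#\{j\in J:\theta_j>y\}$ requests.

Averaging over $y$, the total credit of $\omega$ and $J$ is at least
$$\sum_{j\in J}\Bigl(\int_0^{\theta_j}e^{y-1}\,dy+1-e^{\theta_j-1}\Bigr)=(1-1/e)\,|J|.$$
Average over the other tickets and sum over $\omega$. The sets $J$ partition the requests, which proves (a).

**Part (b).** We use the triangular instance of [9], with all orders at one price. It starts with $k$ unit bids and continues with $k$ rounds. In each round, a unit ask arrives and is deleted at the next step. Then a uniformly random undeleted bid is deleted, whether or not it has traded. In hindsight each ask can take the bid that is about to be deleted, so some price-priority run has volume $k$.

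Fix an online rule, and consider the round that starts with $s$ undeleted bids. Let $m_s$ be the probability of a trade in this round. Let $f_s$ be the expected fraction of these $s$ bids that are resident at its start.

A uniform deletion preserves the expected fraction. Hence $f_{s-1}=f_s-m_s/s$ for $s\ge2$. Since $f_k=1$ and $m_1\le f_1$, we get $\sum_s m_s/s\le1$. As $0\le m_s\le1$, for $r=\lceil k/e\rceil$ we obtain
$$\sum_{s=1}^k m_s\le r\sum_{s=1}^k\frac{m_s}{s}+\sum_{s=r+1}^k\Bigl(1-\frac rs\Bigr)\le k-r\sum_{s=r+1}^k\frac1s=\Bigl(1-\frac1e+o(1)\Bigr)k.$$
On some fixed book in this distribution, the expected volume of the rule is at most this bound.

**Part (c).** Proposition 1 gives the ratio $1/2$ for every online rule. Given a deterministic rule, submit two unit bids and a unit ask at one price. Delete the bid that the rule leaves resident, and submit another unit ask. The rule trades once, while the other choice trades twice. ∎

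**Remark 1.** No positive ratio is possible for surplus when deletions are allowed. Submit $k$ unit bids and then $k-1$ unit asks, all at price 1. Delete all bids but a uniformly random one, and submit a unit ask at price 0. Every online rule has expected surplus $1/k$, while some price-priority run has surplus 1.

**Remark 2.** For unit orders, the guarantee for $\mathsf{Lottery}$ holds with any graph, bipartite or not, in place of tradability. Lemma 2 does not use prices. Neither does the proof for wide sets, if "live" is taken to mean "resident in $R$".

## 7 Hardness

Theorems 1 and 3 give an explicit run of maximum volume when deletions are absent or price priority is imposed. We now remove both restrictions.

**Theorem 5.** *Given a book of unit orders with deletions and an integer $v$, it is NP-complete to decide whether some eager run has volume at least $v$.*

*Proof.* A run is a certificate, so the problem is in NP.

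De Berg and Khosravi [2] proved that satisfiability is NP-complete for *planar monotone rectilinear* formulas. In such a formula, each clause has at most three literals, all positive or all negative. The formula comes with a drawing without crossings, of the following form.

- Variables are disjoint segments on the horizontal axis.
- Positive clauses are horizontal segments on one side of the axis, which we take to be below. Negative clauses are horizontal segments above it.
- Vertical *legs* join each clause to its variables.

We may assume that heights are polynomially bounded integers. By stretching the two half-planes horizontally and independently, we may also assume that, at each variable, all legs from below precede all legs from above.

Read the horizontal coordinate as time and the height as price. Adding a constant at the end makes all prices nonnegative. Call an order *immediate* if it is deleted at the next step.

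A positive clause becomes a unit bid at its height, placed just before its first leg and deleted just after its last. Each of its legs becomes an immediate unit ask at that price. A negative clause similarly becomes a unit ask, and its legs become immediate unit bids. Since a leg crosses no segment, the only clause order with which it can trade is its own.

For a variable with $k$ positive legs and $\ell$ negative legs, issue the following orders, omitting any of quantity zero. Apart from the legs, they all have price 0 and cannot trade with clause orders.

1. A bid of quantity $k$.
2. The $k$ positive legs.
3. An ask of quantity $k+\ell$.
4. The $\ell$ negative legs.
5. A bid of quantity $k$.
6. An immediate ask of quantity $k$.
7. An immediate bid of quantity $\ell$.

Consider an eager run that reaches this sequence with no resident order at price 0.

In item 2 every leg trades, either with its clause or with the bid from item 1. Say $s$ legs trade with their clauses. Then $s$ units of that bid remain. So item 3 trades $s$ units and leaves an ask of quantity $k+\ell-s\ge\ell$.

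In item 4 every leg trades as well. If $r$ legs trade with their clauses, the ask is left with quantity $k-s+r$.

Items 5 and 6 together trade exactly the $k$ units of the bid in item 5. They leave an ask of quantity $\max(r-s,0)$, which item 7 consumes. No order at price 0 remains, and the volume of the sequence is
$$k+s+\ell+k+\max(r-s,0)=2k+\ell+\max(s,r).$$

An eager run thus assigns each clause to at most one of its variables, and every such partial assignment is realized by an eager run. Its volume is
$$\sum_x(2k_x+\ell_x)+\sum_x\max(s_x,r_x),$$
where $x$ ranges over the variables.

The second sum is at most the number $c$ of clauses. It equals $c$ exactly when every clause is assigned and no variable receives both a positive and a negative clause. Such an assignment exists if and only if the formula is satisfiable. We therefore take $v=\sum_x(2k_x+\ell_x)+c$.

All quantities are polynomially bounded. Replacing each order by consecutive unit orders, and its deletion by consecutive deletions, preserves the attainable volumes. ∎

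## 8 Application: batch auctions and audits

### 8.1 Frequency of clearing

Frequent batch auctions have been proposed as a replacement for continuous trading [4]. For a set $T$ of steps, let $\mathsf{Batch}(T)$ be the run that trades only at steps in $T$. At each such step it matches the best bid with the best ask until it is cleared.

**Corollary 2.** *On a book without deletions, let $T\subseteq T'$. Then for every $t\in T$,*
$$\mathsf{Vol}_t(\mathsf{Batch}(T))\le\mathsf{Vol}_t(\mathsf{Batch}(T')),\qquad \mathsf{Sur}_t(\mathsf{Batch}(T))\ge\mathsf{Sur}_t(\mathsf{Batch}(T')).$$

*Proof.* Apply Lemma 1 with $S=\mathsf{Batch}(T)$ and $R=\mathsf{Batch}(T')$. ∎

So on such books, adding clearing times before the closing auction never lowers the day's volume and never raises its surplus.

### 8.2 Audits

Suppose an exchange earns a fixed fee per traded unit. By Theorem 1(a), on a book without deletions, violating price priority while keeping the spread positive never reduces its income. The first example of Section 1.1 shows that a violation can double it. High volume is therefore no evidence of compliance. On the same books, Theorem 1(c) shows that cumulative surplus, checked at every step, is an exact test of price priority for eager runs.

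Lottery priority also remains open to checking by replay, as in [6]. Once the tickets are recorded with the orders, the run is deterministic.

## 9 Conclusions

We compared price-time priority with all executions permitted by the other two properties of [6]. Without deletions, price priority maximizes surplus and minimizes volume. With deletions, time priority guarantees half of the volume of the best tie-breaking, and a lottery improves this to the optimal $1-1/e$.

Two questions remain. Traders may split or resubmit orders to draw new tickets, so which guarantees survive when the order book responds to the rule? And how well can the maximum volume of an eager run be approximated in polynomial time? Theorem 4 gives the factor $1-1/e$ in expectation, while Theorem 5 excludes only an exact algorithm, unless P = NP.
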